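\documentclass[12pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amsthm,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fct}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}

\title{Shrink-Wrapping trajectories of every order\\ can be exponentially curved}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear program with $n$ inequalities has hyperbolic relaxations of orders $r=1,\ldots,n-2$, and each order generates trajectories that lead to optimality. Renegar suggested that trajectories of low order may outperform the central path. Zinchenko conjectured that the total curvature of the Shrink-Wrapping trajectory, whose order is the dimension minus one, is governed by the dimension and not by $n$.

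We construct nondegenerate linear programs on which the trajectories of all orders, started at the analytic center, have total curvature $2^{\Omega(n)}$ and need $2^{\Omega(n)}$ straight steps to be followed, even loosely. In fixed dimension $\ell\geq3$ both lower bounds are $\Omega(n^{\lfloor(\ell-1)/2\rfloor})$. The conjecture fails already in the plane. The main lower bounds come from a general theorem, valid for every order, which forces a trajectory back towards the central path at each successive corner of that path.
\end{abstract}

\section{Introduction}

Our subject is the linear programming problem
\[
\min_x\{c^Tx:\ Ax=b,\ x\in\R^n_+\},\tag{$LP$}
\]
where $A\in\R^{m\times n}$ has rank $m$. Equivalently, $x$ is the vector of slacks of $n$ inequalities in $\ell=n-m$ variables.

Path-following methods solve $LP$ by taking straight steps near the central path, so their cost depends on how much this path turns. Deza, Terlaky and Zinchenko~\cite{DTZ} showed that in the plane it can make $\Omega(n)$ sharp turns. Allamigeon, Benchimol, Gaubert and Joswig~\cite{ABGJ} obtained exponentially many turns in high dimension, and concluded that log-barrier methods are not strongly polynomial. The iteration lower bound was extended to all self-concordant barriers in~\cite{AGV}. Conversely, by~\cite{ADLNV}, the least number of segments needed to follow the central path can be matched by an algorithm up to a polynomial factor.

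Renegar~\cite{Ren06,Ren13} proposed a different source of trajectories. Differentiating $x_1\cdots x_n$ a total of $r$ times along a strictly feasible $d$ gives a hyperbolic polynomial whose cone contains $\R^n_+$. One minimizes the objective over this relaxation and moves $d$ towards the minimizer $x(d)$. The central path is one of the trajectories of order $r=n-2$. Here the cones are quadratic, and cones of this type yield polynomial-time algorithms~\cite{RS}. As $r$ decreases the relaxation tightens, and Renegar~\cite{Ren13} raised the possibility that the trajectories then reach optimality more quickly. Zinchenko~\cite{Zin} studied the order $r=\ell-1$, called Shrink-Wrapping, at which the boundary of the relaxation passes through every vertex. He proved that the trajectories are locally attracted to a straight line through the optimum, and found them numerically almost straight on two planar instances with badly curved central paths. He conjectured that their total curvature is governed by $\ell$ rather than $n$~\cite[Section 6]{Zin}.

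The lower bounds for the central path do not decide these questions, because the trajectories need not stay near that path. Repeating each inequality $r+1$ times leaves the central path unchanged but makes the relaxation of order $r$ exact. For $r=1$, a single relaxation always identifies a constraint that is active at the optimum.

We show that in the worst case no order escapes. On a single nondegenerate instance, the trajectories of all orders $1,\ldots,n-2$ from the analytic center have total curvature $\Omega(5^{n/8})$, and following any of them takes $\Omega(5^{n/8})$ straight steps (Theorem~\ref{thm:main}). For fixed $\ell\geq3$ the bounds are $\Omega(n^{\lfloor(\ell-1)/2\rfloor})$. When $\ell$ is odd, this is the order of the largest possible number of vertices~\cite{McM}. For Shrink-Wrapping we also obtain $\Omega(L/\log L)$ steps on data of bit length $L$, even if the order is switched freely among the values $r\geq\ell-1$ (Theorem~\ref{thm:bits}). In the plane, the total curvature can be as large as $(n-6)\pi$ (Theorem~\ref{thm:plane}).

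The main new ingredient is Theorem~\ref{thm:corner}, which applies to any $LP$ and any order. Suppose some slack shrinks in proportion to the optimality gap until the gap is $\beta$, and then stops shrinking. If the trajectory was well centered before, and the relaxation was not yet much more accurate than $d$, then the error of the relaxation stalls near $\beta$ until the gap of $d$ has caught up. This recenters the trajectory, and the argument can be repeated. To state it we use the max central path of~\cite{ADLNV}. Our instances adapt the recursive doubling of~\cite{ABGJ} and end in a zigzag like that of~\cite{DTZ}.

In Section~\ref{sec:basics} we fix the setting. In Section~\ref{sec:normals} we estimate the normals to the derivative cones, uniformly in the order. In Section~\ref{sec:traj} we prove the theorem on corners, and in Section~\ref{sec:inst} we construct the instances.

\section{Basics}\label{sec:basics}

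\subsection{Hyperbolic relaxations and their trajectories}

Throughout, $n\geq3$, the feasible region of $LP$ is bounded and contains a positive point, and the objective is not constant on it. For $x$ with $Ax=b$, let $\gap(x)$ be $c^Tx$ minus the optimal value of $LP$. We write $x./d$ for the componentwise ratio, $\one$ for the vector of ones, and $E_k$ for the $k^{th}$ elementary symmetric polynomial. Inequalities between vectors are componentwise.

For a real-rooted polynomial $f$, let $\tau_i(f)$ be the largest root of $f^{(i)}$. For $z\in\R^n$ put $f_z(\lambda)=\prod_j(\lambda+z_j)$, so that $f_z^{(r)}(0)=r!\,E_{n-r}(z)$. Given $d\in\R^n_{++}$, the closed hyperbolicity cone of $E_{n-r}(x./d)$ is
\[
\cK_{r,d}=\{x\in\R^n:\ \tau_r(f_{x./d})\leq0\}.
\]
These cones are convex~\cite{Gar,Ren06}, and
\[
\R^n_+\subseteq\cK_{1,d}\subseteq\cdots\subseteq\cK_{n-2,d}=\{x:\ \|x./d\|\leq\one^T(x./d)\}.
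\]
The relaxation of \emph{order} $r$, where $1\leq r\leq n-2$, is
\[
\min_x\{c^Tx:\ Ax=b,\ x\in\cK_{r,d}\}.\tag{$HP_{r,d}$}
\]
Let $\cS_r$ be the set of strictly feasible $d$ for which $HP_{r,d}$ has an optimal solution with negative gap. A \emph{trajectory of order $r$} is a solution in $\cS_r$ of
\begin{equation}\label{eq:ode}
\dot d=x(d)-d,
\end{equation}
continued forward in time as far as possible, where $x(d)$ is that optimal solution. We put
\[
g=\gap(d)>0,\qquad h=-\gap(x(d))>0.
\]
We use the following result of Renegar~\cite[Theorem 3 and Main Theorem, Part I(A)]{Ren13}, in whose notation $\cS_r$ is $\mathrm{Swath}(r)\setminus\mathrm{Core}(r)$.

\begin{fct}\label{fct:ren}
The set $\cS_r$ is relatively open, and on it $x(d)$ is unique and analytic. Along every trajectory, $h$ decreases strictly and tends to $0$.
\end{fct}

Examples:
\begin{itemize}
\item Suppose every inequality is listed $r+1$ times. A negative slack then gives $f_{x./d}$ a positive root of multiplicity at least $r+1$, which survives $r$ differentiations. So $HP_{r,d}$ coincides with $LP$.
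\item Suppose $d\in\cS_1$. By Rolle's theorem, $x(d)$ has exactly one negative coordinate and no zero coordinate. The negative coordinate vanishes at every optimum $x^*$ of $LP$, since otherwise a short step from $x^*$ towards $x(d)$ would be feasible and improving.
\end{itemize}

The natural starting point is the \emph{analytic center} $\chi$, the feasible maximizer of $\sum_j\ln x_j$. Its optimality conditions say that $\one^T(x./\chi)=n$ whenever $Ax=b$. With the description of $\cK_{n-2,\chi}$ above, this gives the following.

\begin{prop}\label{prop:center}
For every order $r$, the feasible region of $HP_{r,\chi}$ is compact. Every $LP$-feasible $x$ satisfies $x\leq n\chi$.
\end{prop}

\subsection{Measures of straightness}

As in~\cite{Zin}, we measure \emph{total curvature} in the space $\R^\ell$ of the inequality form. It is the length of the path traced by the unit tangent, and it is at least the sum of the turning angles of any inscribed polygonal line~\cite{Mil}. Total curvature depends on the choice of coordinates. The next notion, modeled on the wide neighborhoods of~\cite{AGV,ADLNV}, does not.

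\begin{defn}
Let $0<\omega\leq1$. A feasible polygonal line from $d(0)$ to an optimal solution \emph{follows $d(t)$ with tolerance $\omega$} if $\bar x\geq\omega\,d(t)$ whenever $\bar x$ lies on the line and $c^T\bar x=c^Td(t)$.
\end{defn}

The \emph{max central path}~\cite{ADLNV} is the vector function $M$ with coordinates
\[
M_j(\gamma)=\max\{x_j:\ Ax=b,\ x\geq0,\ \gap(x)\leq\gamma\},\qquad\gamma>0.
\]
Each $M_j$ is positive, nondecreasing and concave, so $M_j(\gamma)/\gamma$ is nonincreasing. The central path agrees with $M$ up to a factor $2n$ in each coordinate~\cite[Lemma 1.2]{ADLNV}. Thus an inequality $d\geq\delta M(g)$ says that $d$ is well centered.

\section{Normals to the derivative cones}\label{sec:normals}

We need one property of real-rooted polynomials. It is a limiting case of the submodularity inequality of Leake and Ryder~\cite[Theorem 1.10]{LR}, and we include a direct proof.

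\begin{lem}\label{lem:concave}
If $f$ is real-rooted, then the differences $\tau_i(f)-\tau_{i+1}(f)$ are nonnegative and nondecreasing in $i$.
\end{lem}
\begin{proof}
Nonnegativity is Rolle's theorem. It remains to prove $\tau_0-\tau_1\leq\tau_1-\tau_2$ for $\deg f\geq3$. We may assume $\tau_0>\tau_1$, and then normalize to $\tau_0=1$, $\tau_1=0$. The root $1$ is simple, and by Rolle's theorem the others are negative. So we may write $f=(\lambda-1)q$ with $q=\prod_i(\lambda+\sigma_i)$ and $\sigma_i>0$. The equation $f'(0)=0$ reads $\sum_i1/\sigma_i=1$, and in particular $\sigma_i\geq1$.

For $-1<\lambda\leq0$ let $S_k=\sum_i(\lambda+\sigma_i)^{-k}$. By the Cauchy--Schwarz inequality,
\[
S_1^2\leq\sum_i\frac1{\sigma_i}\cdot\sum_i\frac{\sigma_i}{(\lambda+\sigma_i)^2}=S_1-\lambda S_2\leq S_1+S_2.
\]
Hence $f''/q=2S_1-(1-\lambda)(S_1^2-S_2)\geq(1+\lambda)S_1>0$. Since $\tau_2\leq0$, we get $\tau_2\leq-1$.
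\end{proof}

For $r=1$, the normal to the cone at a boundary point $z\notin\R^n_+$ has coordinates proportional to $1/z_j^2$. An inverse-square estimate holds for every order.

\begin{prop}\label{prop:normal}
Let $1\leq r\leq n-2$, $\tau_r(f_z)=0$ and $a=-\min_jz_j>0$. Then the boundary of $\cK_{r,\one}$ is smooth at $z$, with an inner normal $w>0$ that is proportional to $\nabla E_{n-r}(z)$ and satisfies $\one^Tw=1$, $z^Tw=0$. Moreover, for every $j$,
\begin{equation}\label{eq:normal}
w_jz_j^2\leq na^2,\qquad w_j\,(z_j+2a)^2\geq\frac{a^2}{4n^2}.
\end{equation}
\end{prop}
\begin{proof}
Write $f=f_z$ and $f_j=f/(\lambda+z_j)$. As $\tau_0(f)=a$ and $\tau_r(f)=0$, Lemma~\ref{lem:concave} gives $\tau_{r+1}(f)\leq-a/r$. So $f^{(r+1)}(0)>0$. Therefore $\tau_r$ is a smooth function near $z$, with gradient $-w$, where
\[
w_j=f_j^{(r)}(0)/f^{(r+1)}(0).
\]
This vector is proportional to $\nabla E_{n-r}(z)$. We have $\one^Tw=1$ because $\sum_jf_j=f'$, and $z^Tw=0$ by Euler's identity.

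Fix $j$. Let $\sigma_i=\tau_i(f_j)$ and $\varphi=f_j^{(r-1)}$, and put $B=\varphi(0)$, $C=\varphi'(0)$, $D=\varphi''(0)$. Leibniz's rule gives $f^{(r)}=(\lambda+z_j)\varphi'+r\varphi$, and so
\begin{equation}\label{eq:leibniz}
z_jC+rB=0,\qquad f^{(r+1)}(0)=z_jD+(r+1)C.
\end{equation}
Lemma~\ref{lem:concave}, applied to $f_j$, gives
\begin{equation}\label{eq:sigma}
\sigma_0\leq r\sigma_{r-1}-(r-1)\sigma_r.
\end{equation}

On $[\sigma_r,\infty)$ the polynomial $\varphi$ is increasing and has a root. Hence $f^{(r)}(\sigma_r)=r\varphi(\sigma_r)\leq0$, which shows $\sigma_r\leq0$ and $D\geq0$. Suppose $\sigma_r=0$. Then $C=B=0$, so $\sigma_{r-1}=0$, and $\sigma_0\leq0$ by~\eqref{eq:sigma}. The root $a$ of $f$ must then be $-z_j$, and $f^{(r+1)}(0)=z_jD\leq0$, a contradiction. Thus $\sigma_r<0$, $C>0$, $w_j>0$, and
\begin{equation}\label{eq:invw}
1/w_j=r+1+z_jD/C.
\end{equation}

If $z_j\leq0$, then $1/n\leq w_j\leq1$ and $-a\leq z_j$, which gives~\eqref{eq:normal}.

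Now let $z_j>0$. Then $\sigma_0=a$ and $B<0$. So $\varphi$ has the simple root $\sigma_{r-1}\in(0,a]$, and its other roots are negative. Denote them by $-\rho_i$. Logarithmic differentiation at $0$ gives
\[
0>\frac CB=\sum_i\frac1{\rho_i}-\frac1{\sigma_{r-1}},\qquad
\frac{C^2-BD}{B^2}=\sum_i\frac1{\rho_i^2}+\frac1{\sigma_{r-1}^2}.
\]
By the first relation, the second expression lies between $\sigma_{r-1}^{-2}$ and $2\sigma_{r-1}^{-2}$. Substituting $z_j=-rB/C$ in~\eqref{eq:invw} shows that $1/w_j=1+(z_j^2/r)(C^2-BD)/B^2$. Hence
\begin{equation}\label{eq:twosided}
\frac{z_j^2}{r\sigma_{r-1}^2}\leq\frac1{w_j}\leq1+\frac{2z_j^2}{r\sigma_{r-1}^2}.
\end{equation}
The left inequality gives $w_jz_j^2\leq ra^2$.

For the second claim in~\eqref{eq:normal} there are two cases. If $\sigma_{r-1}\geq a/(2r)$, then~\eqref{eq:twosided} gives $1/w_j\leq1+8r(z_j/a)^2$. Otherwise~\eqref{eq:sigma} forces $\sigma_r<-a/(2r)$. Then $D/C\leq n/|\sigma_r|\leq2rn/a$, and~\eqref{eq:invw} gives $1/w_j\leq r+1+2rn\,z_j/a$. Both bounds are at most $4n^2(z_j/a+2)^2$.
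\end{proof}

\section{On trajectories of arbitrary order}\label{sec:traj}

In this section $d=d(t)$ is a trajectory of any order, $x=x(d)$ and $z=x./d$. The point $x$ lies on the boundary of $\cK_{r,d}$ and outside $\R^n_+$, so Proposition~\ref{prop:normal} supplies $a$ and $w$. We put
\[
s=(g+h)\,w./d,\qquad\kappa=\frac1{64n^2}.
\]
The vector $s$ is the dual solution considered in~\cite{Ren13}.

\subsection{A restoring force}

\begin{lem}\label{lem:basic}
Along a trajectory,
\begin{itemize}
\item[\textup{(A)}] $s_jM_j(\gamma)\leq\gamma+h$ for all $j$ and all $\gamma>0$,
\item[\textup{(B)}] $a\geq h/g$,
\item[\textup{(C)}] $\dot g=-(g+h)$ and $-\dot h\leq n^2a^2(g+h)$.
\end{itemize}
\end{lem}
\begin{proof}
By the optimality conditions for $HP_{r,d}$, the vector $c$ differs from a multiple of $w./d$ by an element of the range of $A^T$. Pairing with $d-x$ shows that the multiple is $g+h$. Since $s^Tx=0$, every $\bar x$ with $A\bar x=b$ satisfies $s^T\bar x=c^T(\bar x-x)=\gap(\bar x)+h$. Part A follows because $s>0$.

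The point $(x+ad)/(1+a)$ is $LP$-feasible, and its gap is $(ag-h)/(1+a)$. This proves part B.

The formula for $\dot g$ is immediate from~\eqref{eq:ode}. Differentiating $E_{n-r}(z)=0$ gives $w^T\dot z=0$, and $\dot x_j=d_j(\dot z_j+z_j^2-z_j)$. Therefore
\[
-\dot h=s^T\dot x=(g+h)\sum_jw_jz_j^2,
\]
and part C follows from~\eqref{eq:normal}.
\end{proof}

A coordinate of $d$ that is much smaller than it could be is pushed up relative to the gap.

\begin{lem}\label{lem:force}
If $d_j\leq\kappa M_j(g)$, then
\[
\frac{d}{dt}\left(\frac{d_j}{g}\right)\geq\frac{h}{4ng}\sqrt{\frac{d_j}{g}\cdot\frac{M_j(g)}{g}}>0.
\]
\end{lem}
\begin{proof}
Let $R=\sqrt{M_j(g)/d_j}\geq8n$. Lemma~\ref{lem:basic}(A) with $\gamma=g$ says that $w_j\leq R^{-2}$. So $z_j+2a\geq aR/(2n)$ by~\eqref{eq:normal}. Hence $z_j\geq aR/(4n)\geq hR/(4ng)$. The derivative in question equals $z_jd_j/g+d_jh/g^2$, and the first term already gives the bound.
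\end{proof}

\begin{defn}
Let $0<\delta\leq\kappa$. A trajectory is \emph{$\delta$-balanced near $\alpha$} at time $t_0$ if at that time
\[
\alpha\leq g\leq\alpha/\delta,\qquad h\geq\delta g,\qquad d\geq\delta M(g).
\]
\end{defn}

\begin{cor}\label{cor:persist}
If a trajectory is $\delta$-balanced near $\alpha$ at time $t_0$, then $d/g\geq\delta^2M(\alpha)/\alpha$ at all later times.
\end{cor}
\begin{proof}
Let $g_0=g(t_0)$. For $t\geq t_0$, the constant $\delta M_j(g_0)/g_0$ is at most $\kappa M_j(g)/g$. By Lemma~\ref{lem:force}, the ratio $d_j/g$ cannot fall below this constant. Finally, $M_j(g_0)/g_0\geq\delta M_j(\alpha)/\alpha$.
\end{proof}

\begin{cor}\label{cor:recenter}
Let $0<\varepsilon\leq1$. Suppose that $g$ decreases from $2\beta$ to $\beta$ while $h\geq\varepsilon\beta$. Then, when $g=\beta$,
\[
d\geq\left(\frac{\varepsilon}{50n}\right)^2M(\beta).
\]
This remains true if the order is changed finitely many times on the way.
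\end{cor}
\begin{proof}
Fix $j$, and put $\psi=d_j/g$ and $\mu=M_j(\beta)/(2\beta)$, so that $\mu\leq M_j(g)/g$. Use $\rho=\ln(2\beta/g)\in[0,\ln2]$ as the parameter. We have $\dot\rho=1+h/g\leq3h/(\varepsilon g)$. Whenever $\psi\leq\kappa\mu$, Lemma~\ref{lem:force} gives
\[
\frac{d\sqrt\psi}{d\rho}\geq\frac{\varepsilon\sqrt\mu}{24n},
\]
whatever the current order. So at the end $\psi\geq\mu\min\{\kappa,(\varepsilon\ln2/(24n))^2\}$. This implies the claim, since $(\ln2/24)^2/2>1/2500$.
\end{proof}

\subsection{Trajectories at corners}

The force in Lemma~\ref{lem:force} is proportional to $h/g$, so it may fade when the relaxation becomes much more accurate than $d$. We now show that the ratio $h/g$ recovers at every level where a slack stops shrinking.

\begin{defn}
A triple of positive numbers $(\alpha,\beta,\gamma)$ is a \emph{$\delta$-corner} if $\beta\leq\delta^7\alpha$, $\gamma\leq\delta^7\beta$, and for some $j$
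\[
\frac{M_j(\alpha)}{\alpha}\geq\delta\,\frac{M_j(\beta)}{\beta},\qquad M_j(\gamma)\geq\delta M_j(\beta).
\]
\end{defn}

In words, $M_j$ is roughly proportional to the gap between $\alpha$ and $\beta$, and roughly constant between $\beta$ and $\gamma$. The definition does not involve the relaxations.

\begin{thm}\label{thm:corner}
Let $0<\delta\leq\kappa$, and let $(\alpha,\beta,\gamma)$ be a $\delta$-corner. A trajectory of any order that is $\delta$-balanced near $\alpha$ at some time is $\delta^{28}$-balanced near $\beta$ at a later time.
\end{thm}
\begin{proof}
Let $t_0$ be the given time and $j$ the index of the corner. Rescaling the variable $x_j$ does not affect $z$, $g$ or $h$, so we may assume $M_j(\beta)=\beta$. Then $M_j(\zeta)\leq\max\{\beta,\zeta\}$ for all $\zeta>0$.

We first bound the speed of $h$ at times $t\geq t_0$ when
\begin{equation}\label{eq:regime}
g\geq\beta,\qquad\delta^7\beta\leq h\leq\delta^6\beta.
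\end{equation}
Corollary~\ref{cor:persist} and the definition of a corner give
\[
d_j\geq\delta^3g,\qquad M_j(h)\geq M_j(\gamma)\geq\delta\beta.
\]
The point $(x+2ad)/(1+2a)$ is $LP$-feasible, with gap at most $2ag/(1+2a)$. Hence
\[
0<x_j+2ad_j\leq\max\{(1+2a)\beta,\ 2ag\}\leq\beta+2ag.
\]
Now estimate $s_j$ from below by~\eqref{eq:normal}, and from above by Lemma~\ref{lem:basic}(A) at the level $h$:
\[
\frac{a^2(g+h)\,d_j}{4n^2(x_j+2ad_j)^2}\leq s_j\leq\frac{2h}{M_j(h)}.
\]
The last three displays combine to
\begin{equation}\label{eq:key}
\delta^4\beta g\cdot a^2(g+h)\leq8n^2h\,(\beta+2ag)^2.
\end{equation}
Since $h\leq\delta^6\beta$ and $8n^2\delta^2\leq1/16$, this implies $ag\leq(\beta+2ag)/4$, that is, $2ag\leq\beta$. Inserting this in the right side of~\eqref{eq:key} gives $a^2(g+h)\leq32n^2\delta^{-4}h\beta/g$. By Lemma~\ref{lem:basic}(C), and because $32n^4\leq\delta^{-2}$,
\begin{equation}\label{eq:brake}
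-\frac{d}{dt}\ln h\leq\frac{\beta'}{g}\leq\frac{d}{dt}\left(\frac{\beta'}{g}\right),\qquad\text{where }\beta'=\delta^{-6}\beta.
\end{equation}

We have $h(t_0)\geq\delta\alpha>\delta^6\beta$. By Fact~\ref{fct:ren}, there are times $t_0<t_1<t_2$ with $h(t_1)=\delta^6\beta$ and $h(t_2)=\delta^7\beta$. Suppose $g(t_2)\geq\beta'$. Then~\eqref{eq:regime} holds on $[t_1,t_2]$, and integrating~\eqref{eq:brake} gives
\[
\ln(1/\delta)\leq\beta'/g(t_2)\leq1,
\]
which is false. So $g(t_2)<\beta'$, whereas $g(t_0)\geq\alpha\geq2\beta'$.

Thus, between $t_0$ and $t_2$, the gap $g$ decreases from $2\beta'$ to $\beta'$ while $h\geq\delta^7\beta=\delta^{13}\beta'$. Apply Corollary~\ref{cor:recenter} with $\varepsilon=\delta^{13}$, noting that $50n\leq1/\delta$. At the time when $g=\beta'=\delta^{-6}\beta$ we obtain $d\geq\delta^{28}M(g)$ and $h\geq\delta^{13}g$, as required.
\end{proof}

\section{Pathological instances}\label{sec:inst}

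We can now state the \textbf{main result}.

\begin{thm}\label{thm:main}
Let $K\geq1$ and $p\geq2$ be integers, let $0<\omega\leq1$, and let
\[
\ell\geq2K+1,\qquad n\geq(K+1)(p+3)+2(\ell-2K-1).
\]
There is a linear program with $n$ inequalities in $\ell$ variables, rational data, a bounded feasible region and a unique nondegenerate optimum, with the following property. For every $r=1,\ldots,n-2$, the analytic center lies in $\cS_r$, and the trajectory $d(t)$ of order $r$ that starts there satisfies:
\begin{itemize}
\item[\textup{(A)}] both $d(t)$ and $x(d(t))$ have total curvature at least $(p^K-6)\pi$;
\item[\textup{(B)}] every polygonal line that follows $d(t)$ with tolerance $\omega$ has at least $p^K-3$ segments.
\end{itemize}
\end{thm}

Examples:
\begin{itemize}
\item Taking $p=5$, $K=\lfloor n/8\rfloor-1$ and $\ell=2K+1$ gives $p^K=\Omega(5^{n/8})$.
\item For fixed $\ell\geq3$, taking $K=\lfloor(\ell-1)/2\rfloor$ and $p=\lfloor(n-2)/(K+1)\rfloor-3$ gives $p^K=\Omega(n^{\lfloor(\ell-1)/2\rfloor})$.
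\end{itemize}
In particular, no method that follows one of these trajectories by straight steps, with a tolerance depending only on $n$, is strongly polynomial.

\subsection{A polytope with many corners}

Let $P=p^K$ and $q_k=p^{K-k}$, and let $T\geq2$ be an integer. The variables are $\xi$, $\eta$, $u_0$, and $u_k,v_k$ for $1\leq k<K$. Put $v_0=1$ and
\[
F_{k,i}=T^{iq_k}u_{k-1}+T^{-iq_k}v_{k-1},\qquad1\leq k\leq K,\quad0\leq i\leq p.
\]
Consider the problem
\begin{equation}\label{eq:instance}
\begin{array}{lll}
\text{minimize}&4n\xi+u_0\\[2pt]
\text{subject to}&0\leq\xi\leq1,\quad0\leq u_0\leq1,\\[2pt]
&u_k\geq0,\quad v_k\geq0&(1\leq k<K),\\[2pt]
&v_k\leq F_{k,i}&(1\leq k<K,\ i\text{ even}),\\[2pt]
&u_k\leq T^{-q_k}F_{k,i}&(1\leq k<K,\ i\text{ odd}),\\[2pt]
&F_{K,i}\geq0,\quad F_{K,i}+(-1)^i\eta\geq0\quad&(0\leq i\leq p).
\end{array}
\end{equation}
It has $2K+1$ variables and $n_0=(K+1)(p+3)$ inequalities. We reach dimension $\ell$ by adding \emph{idle} variables, each restricted only to $[0,1]$. We then reach $n$ inequalities by repeating $u_0\leq1$. The feasible region is bounded and has a point with all slacks positive. The optimal value is $0$. Put $\gamma_\theta=T^{-2\theta}$ for $\theta=0,\ldots,P$.

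\begin{lem}\label{lem:instance}
For this problem:
\begin{itemize}
\item[\textup{(A)}] For each $1\leq\theta\leq P-1$, some slack $j$ satisfies
\[
\frac{M_j(\gamma_{\theta-1})}{\gamma_{\theta-1}}\geq2^{-K}\frac{M_j(\gamma_\theta)}{\gamma_\theta},\qquad M_j(\gamma_{\theta+1})\geq2^{-K}M_j(\gamma_\theta).
\]
\item[\textup{(B)}] Let $1\leq\theta\leq P$. If a feasible point has gap $\gamma_\theta$ and its slack vector is at least $2^{K+1}T^{-1}M(\gamma_\theta)$, then $(-1)^\theta\eta\geq T^{-\theta}$ at that point.
\item[\textup{(C)}] For every order $r$ we have $\chi\in\cS_r$, and at $\chi$ we have $2n<g<3n$ and $h>1$.
\end{itemize}
\end{lem}
\begin{proof}
Fix $\theta\in\{0,\ldots,P\}$ and put $\theta_k=\dist(\theta,2q_k\mathbb Z)\in[0,q_k]$. The forms $F_{k,i}$ have positive coefficients. So on the part of the feasible region with gap at most $\gamma_\theta$, all $u_k$, $v_k$ and $F_{k,i}$ are maximized simultaneously: take $\xi=0$, $u_0=\gamma_\theta$, and then each $u_k,v_k$ in turn as large as allowed. We claim that at this point the three ratios
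\begin{equation}\label{eq:sizes}
\frac{u_k}{T^{-\theta-\theta_k}},\qquad\frac{v_k}{T^{-\theta+\theta_k}},\qquad\frac{F_{k,i}}{T^{-\theta+|\theta_{k-1}-iq_k|}}
\end{equation}
lie in $[1,2^k]$, for all $k$ for which they are defined.

For $k=0$ the first two ratios equal $1$, since $\theta_0=\theta$. The bounds on $u_{k-1},v_{k-1}$ give the bound on $F_{k,i}$, because $T^{|e|}\leq T^e+T^{-e}\leq2T^{|e|}$ for real $e$. Next, $\theta_{k-1}$ lies in $[0,pq_k]$ and is congruent to $\pm\theta$ modulo $2q_k$. So the minimum of $|\theta_{k-1}-iq_k|$ is $\theta_k$ over even $i\in[0,p]$, and $q_k-\theta_k$ over odd $i\in[0,p]$. This gives the bounds on $v_k$ and $u_k$, and proves the claim.

Now let $i=\theta_{K-1}=\dist(\theta,2p\mathbb Z)$. This is an integer in $[0,p]$ of the same parity as $\theta$. Changing $\theta$ by $1$ changes $\dist(\theta,2p\mathbb Z)$ by exactly $1$. Since $q_K=1$, the claim shows that the maxima of the slack $F_{K,i}$ at the levels $\gamma_{\theta-1},\gamma_\theta,\gamma_{\theta+1}$ are
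\[
T^{2-\theta},\qquad T^{-\theta},\qquad T^{-\theta},
\]
each up to a factor in $[1,2^K]$. This proves part A.

For part B keep the same $i$. At the maximizing point for the level $\gamma_\theta$, we have $F_{K,i'}\geq T^{1-\theta}$ for all $i'$ of the other parity. So the choice $(-1)^i\eta=T^{1-\theta}$ is feasible there, and the slack $F_{K,i}+(-1)^i\eta$ has maximum at least $T^{1-\theta}$. At the point described in part B this slack is therefore at least $2^{K+1}T^{-\theta}$, while $F_{K,i}\leq2^KT^{-\theta}$. Subtracting gives the result.

For part C, note that $\xi=1/2$ at $\chi$, which gives the bounds on $g$. Let $\bar x$ be obtained from $\chi$ by changing $\xi$ to $-1/(2n)$. Then $\gap(\bar x)<-1$, and
\[
z=\bar x./\chi=(-1/n,\ 2+1/n,\ 1,\ldots,1).
\]
On $[0,1/n)$ we have $f_z'/f_z\leq-n+(n-1)<0$, and on $[1/n,\infty)$ we have $f_z'>0$. So $\tau_1(f_z)<0$, and $\bar x$ is interior to $\cK_{1,\chi}\subseteq\cK_{r,\chi}$. Proposition~\ref{prop:center} completes the proof.
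\end{proof}

\subsection{Trajectories of all orders}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta_0=2^{-K}\kappa$ and $\delta_{\theta+1}=\delta_\theta^{28}$. Take the instance~\eqref{eq:instance} with $T\geq1/(\omega\delta_P)$, and consider the trajectory of any order from $\chi$.

\emph{Alternation of signs.} By Lemma~\ref{lem:instance}(C) and Proposition~\ref{prop:center}, the trajectory is $\delta_0$-balanced near $\gamma_0=1$ at time $0$. By Lemma~\ref{lem:instance}(A), the triple $(\gamma_{\theta-1},\gamma_\theta,\gamma_{\theta+1})$ is a $\delta_{\theta-1}$-corner for $1\leq\theta\leq P-1$. So Theorem~\ref{thm:corner} shows inductively that the trajectory becomes $\delta_\theta$-balanced near $\gamma_\theta$ for each such $\theta$.

Let $1\leq\theta\leq P-2$. Since $\gamma_{\theta+1}/\delta_{\theta+1}<\gamma_\theta$, there is a time $t_\theta$ with $g(t_\theta)=\gamma_\theta$. Corollary~\ref{cor:persist} gives
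\[
d(t_\theta)\geq\delta_\theta^2M(\gamma_\theta).
\]
Also $\omega\delta_\theta^2T\geq1/\delta_0>2^{K+1}$. By Lemma~\ref{lem:instance}(B), $\eta$ has sign $(-1)^\theta$ at every feasible $\bar x\geq\omega\,d(t_\theta)$ with gap $\gamma_\theta$, and in particular at $d(t_\theta)$.

\emph{Nondegeneracy.} The argument so far survives every sufficiently small perturbation of the data, with $T$, $\gamma_\theta$ and $\delta_\theta$ kept fixed. Indeed, the feasible region is bounded and strictly feasible. So $\chi$, the optimal value and the finitely many numbers $M_j(\gamma_\theta)$ depend continuously on the data. We used parts A and C of Lemma~\ref{lem:instance} with room to spare, and the point $\bar x$ in part C stays interior to the cone. In part B, the difference of the two slacks stays bounded away from $0$ and uniformly close to $(-1)^\theta\eta$. We fix a small generic rational perturbation, which makes the optimum unique and nondegenerate.

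\emph{Part B.} A polygonal line that follows $d(t)$ meets the levels $\gamma_1,\ldots,\gamma_{P-2}$ for the first time in this order. At these $P-2$ points the signs of $\eta$ alternate. So $\eta$ alternately increases and decreases $P-3$ times along the line, which requires $P-3$ segments.

\emph{Part A.} Let $\eta_d$ and $\eta_x$ be the $\eta$-coordinates of $d(t)$ and $x(d(t))$. We have found $P-2$ times at which $\eta_d$ alternates in sign. By~\eqref{eq:ode}, $e^t\eta_x$ is the derivative of $e^t\eta_d$. So the mean value theorem gives $P-3$ times at which $\eta_x$ alternates in sign. Inscribe polygonal lines in the two curves at these times.

Finally, use $\Lambda\eta$ as a variable in place of $\eta$. This changes neither the slacks nor the dynamics. As $\Lambda\to\infty$, every turning angle of the inscribed lines tends to $\pi$, and each line has at least $P-5$ such angles. A large integer $\Lambda$ gives part A for all $n-2$ orders at once.
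\end{proof}

\begin{rem}
The data in Theorem~\ref{thm:main} are very large: our choice of $\ln T$ exceeds $28^P$. This is because the balance may deteriorate at each corner. The next subsection avoids this loss for the Shrink-Wrapping order.
\end{rem}

\subsection{Moderate data and changing orders}

\begin{thm}\label{thm:bits}
Let $K\geq1$ and $0<\omega\leq1$. There is a linear program with $\ell=5K+6$, $n=11K+15$ and bit length $L=O(2^K(K+\log(1/\omega)))$, with the following property. Let $d(t)$ be a continuous curve made of finitely many arcs of trajectories of orders $r\geq\ell-1$, the last arc being continued as far as possible. Suppose $\gap(d(0))\geq1$, as is the case for $d(0)=\chi$. Then every polygonal line that follows $d(t)$ with tolerance $\omega$ has at least $2^K-1$ segments.
\end{thm}

For fixed $\omega$ this is $\Omega(L/\log L)$ segments. Here we do not perturb the instance, and its optimum is not unique.

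\begin{proof}
Take~\eqref{eq:instance} with $p=2$, with $3K+5$ idle variables, and with
\[
T=\lceil2^{K+1}(50n^3)^2/\omega\rceil.
\]
The bit length is $O(K^2+\sum_kq_k\log T)$, as claimed. Note that $n_0=5K+5=\ell-1$.

We show that $h\geq g/n^2$ for every $d\in\cS_r$ with $r\geq n_0$. Let $\varepsilon=1/n^2$ and $N=n-n_0$. Choose an optimum $x^*$ whose idle variables agree with those of $d$, and put $\bar x=x^*-\varepsilon(d-x^*)$. Then $\gap(\bar x)=-\varepsilon g$. Moreover $\bar x./d\geq z$, where $z$ has $n_0$ coordinates equal to $-\varepsilon$ and $N$ coordinates equal to $1$.

The substitution $\lambda=\varepsilon+(1+\varepsilon)\zeta$ turns $f_z$ into a multiple of $\zeta^{n_0}(1+\zeta)^N$. The derivative of order $n_0$ of this polynomial is a multiple of $1+N(n_0+1)\zeta+\cdots$. Its roots are negative, and the reciprocals of their absolute values sum to $N(n_0+1)\leq n^2$. So every root has $\zeta\leq-\varepsilon$, and hence $\lambda<0$. Thus $z\in\cK_{n_0,\one}$. Since this convex cone contains $\R^n_+$, we get $\bar x\in\cK_{n_0,d}\subseteq\cK_{r,d}$, and so $h\geq\varepsilon g$.

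By Fact~\ref{fct:ren}, it follows that $g\to0$ along the last arc. Corollary~\ref{cor:recenter} gives $d\geq(50n^3)^{-2}M(\gamma_\theta)$ when $g=\gamma_\theta$, for each $\theta=1,\ldots,P$. By Lemma~\ref{lem:instance}(B), the signs of $\eta$ alternate at $P=2^K$ successive points of the polygonal line.
\end{proof}

\subsection{The plane}

Theorem~\ref{thm:main} refutes Zinchenko's conjecture in every dimension $\ell\geq3$. The numerical evidence in~\cite{Zin} came from $\ell=2$, where the Shrink-Wrapping order is $r=1$. For this case we perturb a straight trajectory by means of redundant constraints.

\begin{thm}\label{thm:plane}
For every $n\geq7$ there is a planar linear program with $n$ inequalities and a unique nondegenerate optimum, whose Shrink-Wrapping trajectory from the analytic center has total curvature at least $(n-6)\pi$.
\end{thm}
\begin{proof}
Let $N=n-4$ and $\nu\in\R^N$. For small $\varepsilon$, minimize $\xi$ subject to
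\[
0\leq\xi\leq1,\qquad-1\leq\eta\leq1,\qquad\xi+j+\varepsilon\nu_j\eta\geq0\quad(j=1,\ldots,N).
\]
Write $(\xi_d,\eta_d)$ and $(\xi_x,\eta_x)$ for the points with slack vectors $d$ and $x(d)$.

First let $\varepsilon=0$. The optimal point $(0,0)$ has only one zero slack, so it is interior to $\cK_{1,\chi}$. Hence $\chi\in\cS_1$. By symmetry, $\eta_d=\eta_x=0$ along the trajectory. Fix an interval $[0,t_0]$, with $t_0>0$, on which the trajectory exists.

Since $x(d)$ has no zero coordinate, it solves
\[
\Psi=0,\qquad\frac{\partial\Psi}{\partial\eta_x}=0,\qquad\text{where }\Psi=\sum_{i=1}^n\frac{d_i}{x_i}.
\]
The Jacobian of this system in $(\xi_x,\eta_x)$ is diagonal at $\varepsilon=0$. Its second diagonal entry is $4$. Its first is nonzero, because $d-x$ is parallel to the $\xi$-axis and the derivative of $\Psi$ along $d-x$ is $-\sum_id_i^2/x_i^2$. So the solution continues smoothly under small changes of $d$ and of the data. The continuation is still $x(d)$, since $0$ remains the largest root of $f_{x./d}'$ and the multiplier keeps its sign. Thus the trajectory on $[0,t_0]$ depends smoothly on the data, and
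\[
\eta_d=\varepsilon Z(t)+O(\varepsilon^2),\qquad\eta_x=\varepsilon Y(t)+O(\varepsilon^2),
\]
where $Z$ and $Y$ are linear in $\nu$. Linearizing~\eqref{eq:ode} and $\partial\Psi/\partial\eta_x=0$ gives
\[
\dot Z=Y-Z,\qquad4Y-2Z=\sum_j\nu_j\phi_j,\qquad\phi_j=\frac{\xi_d+j}{(\xi_x+j)^2},
\]
with $\phi_j$ evaluated on the unperturbed trajectory.

We claim that $\nu\mapsto\dot Z$ is injective. If $\dot Z\equiv0$, then $\sum_j\nu_j\phi_j$ is constant. Put $u=\xi_x$ and
\[
R(u)=\frac1u+\frac1{u-1}+\sum_{j=1}^N\frac1{u+j}.
\]
The equation $\Psi=0$ reads $n+(\xi_d-u)R(u)=0$, so
\[
\phi_j=\frac1{u+j}-\frac{n}{(u+j)^2R(u)}.
\]
As a rational function of $u$, this has a pole at $-j$ with residue $1-n\neq0$. It has no pole at $-i$ for any other $i\in\{1,\ldots,N\}$. By Fact~\ref{fct:ren}, $u$ sweeps out an interval, so $\sum_j\nu_j\phi_j$ is constant as a rational function. Hence $\nu=0$.

The functions $\dot Z$ therefore form a space of dimension $N$. So there are times $t_1<\cdots<t_N$ in $[0,t_0]$ at which their values can be prescribed freely. Choose $\nu$ with $\dot Z(t_i)=(-1)^i$. For a small $\varepsilon>0$, the signs of $\dot\eta_d(t_i)$ alternate. They still alternate after a slight tilt of the objective, which makes the optimum a unique nondegenerate vertex. Finally, use $\Lambda\eta$ in place of $\eta$. As $\Lambda\to\infty$, the $N-1=n-5$ angles between the tangents at consecutive times $t_i$ all tend to $\pi$.
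\end{proof}

\section{Conclusion}

Tighter hyperbolic relaxations do not remove the exponential worst case of the central path. For every order, a trajectory that starts balanced returns towards the central path at each of a sequence of corners, because the value of the relaxation cannot pass a corner far ahead of $d$. The straightening near the optimum found in~\cite{Zin} can thus be preceded by exponentially many turns. In no dimension $\ell\geq2$ is the total curvature of Shrink-Wrapping bounded independently of the number of constraints.

Our bounds concern the dynamics $\dot d=x(d)-d$ and the methods that follow it. They do not cover discrete schemes whose steps are long enough to leave every wide neighborhood of the trajectory, nor rules that switch among orders below $\ell-1$. We also do not know whether Theorem~\ref{thm:main} holds for small orders with bit length polynomial in the number of turns.

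\end{document}
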